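# Lower Bounds on the Block Size of Exact Conic Relaxations for Convex Polynomial Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A conic constraint given by a cone SOS-convex map of degree $d$ in $n$ variables can be rewritten exactly using one copy of the cone and one linear matrix inequality of order $\binom{n+d/2}{n}$. We study how far this order can be lowered when several matrix inequalities and arbitrary auxiliary variables are allowed. Over the second-order cone in $\mathbb R^{n+1}$, some cone-convex quadratic map needs either a block of order $\Omega(n)$ or $2^{\Omega(n)}$ blocks. With no limit on the number of blocks, order $\Omega(n^{1/3})$ can be necessary over the second-order cone in $\mathbb R^4$, and order $\Omega(n^{1/2})$ over the one in $\mathbb R^5$. We deduce that a symmetric cone admits blocks of bounded order for all cone-convex quadratic maps exactly when it is a product of half-lines and three-dimensional second-order cones. Finally, in every even degree and for large $n$, we construct cones and maps that need a fraction $1-\varepsilon$ of the order $\binom{n+d/2}{n}$, although the cones are representable with blocks whose order depends only on $d$ and $\varepsilon$.

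**Keywords** Convex cone programs · SOS-convex polynomials · Second-order cone · Semidefinite extension degree

**Mathematics Subject Classification** 90C22 · 90C25 · 14P10

## 1 Introduction

Let $K\subseteq\mathbb R^m$ be a proper cone and let $G:\mathbb R^n\to\mathbb R^m$ be a $K$-SOS-convex polynomial map of degree $d\ge2$. Jeyakumar and Li [1], extending work of Helton and Nie [2] and Nie [3], proved that SOS-convex programs with the constraint $G(x)\in-K$ have exact conic relaxations under a regularity condition. They also represented
$$\operatorname{epi}G=\{(x,y):y-G(x)\in K\}$$
by one constraint in $K$ and one linear matrix inequality (LMI) of order $\binom{n+d/2}{n}$ [1, Theorem 4.1]. Thus even a quadratic constraint over a second-order cone is turned into a semidefinite program with a block of order $n+1$.

There are reasons to hope that this block can be split into small ones. Scalar convex quadratic constraints need only blocks of order two [4]. Scheiderer proved the same for closed convex semialgebraic sets in the plane [5], and for compact ones with Nash-smooth boundary of strictly positive curvature [6].

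Lower bounds on block size were obtained by Fawzi [7], Averkov [8] and Saunderson [9] from neighborliness properties of cones. They apply to $\operatorname{epi}G$ when $K$ itself needs large blocks, but then the difficulty is already present in the cone. Lower bounds on the number of small blocks are known for the correlation polytope [10] and for approximations of the positive semidefinite cone [11]. Netzer [12] recently constructed extreme positive maps of arbitrarily large size on the four-dimensional second-order cone. In our terms, this excludes splittings that depend linearly on the Lagrange multiplier, whereas a general lift allows nonlinear dependence. We know of no earlier lower bound on the block size caused by a cone-convex map over a cone that needs only small blocks.

The aim of this paper is to prove such bounds. Our contributions are the following.

- (i) For each $1\le p<\infty$, we find a cone-convex quadratic map over a $p$-order cone of dimension polynomial in $n$ for which $N$ blocks of order $k$ can be exact only if $3k+\ln N=\Omega(n)$. For $p\le2$ the cone lies in $\mathbb R^{n+1}$. So the order $n+1$ in [1] is optimal up to a constant factor among relaxations with subexponentially many blocks.

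- (ii) We show that no number of blocks of bounded order suffices for all cone-convex quadratic maps over the fixed second-order cone in $\mathbb R^4$. The required order can be $\Omega(n^{1/3})$, and $\Omega(n^{1/2})$ in $\mathbb R^5$. This yields a classification of the symmetric cones for which the order stays bounded.

- (iii) We construct second-order cone representable cones, depending on $n$, over which a quadratic map needs order at least $\lfloor n/2\rfloor+2$. In every even degree we approach the full order $\binom{n+d/2}{n}$ within a factor $1-\varepsilon$ for large $n$, using cones whose own block size is independent of $n$.

Our starting point is the factorization theorem of Gouveia, Parrilo and Thomas [13], combined with Taylor expansion at a generic point as in Scheiderer [14] and Fawzi [15]. The examples involve a random or generic choice of coefficients.

Section 2 defines the block order of a map and characterizes it for quadratic maps. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively.

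## 2 Block Order and Subspace Covers

All cones $K$ are proper, that is, closed, convex, pointed and with nonempty interior. The dual cone is $K^\oplus$. We write $S^n_+$ for the positive semidefinite cone, $\|\cdot\|$ for the Euclidean or spectral norm, and
$$\mathrm{POC}^p_m=\{(y_1,y')\in\mathbb R\times\mathbb R^{m-1}:y_1\ge\|y'\|_p\},\qquad \mathrm{SOC}_m=\mathrm{POC}^2_m .$$
We use standard facts on semialgebraic sets from [16], including semialgebraic choice and the analyticity of semialgebraic functions on a dense open set.

A polynomial map $G$ is *$K$-SOS-convex* if $y^T\nabla^2_{xx}\langle\lambda,G(x)\rangle y$ is a sum of squares in $(x,y)$ for each $\lambda\in K^\oplus$ [1, Lemma 2.2].

A set has an *$(N,k)$-lift* if it is an affine image of the solution set of $N$ LMIs of order at most $k$. The least $k\ge1$ for which some $N$ works is its *semidefinite extension degree*, written $\operatorname{sxdeg}$ [8]. The class of sets with $\operatorname{sxdeg}\le k$ is closed under affine images, affine preimages, finite intersections and sums [5, Lemma 1.4].

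**Definition 2.1** (Block order) An *exact $(N,k)$-relaxation* of a $K$-SOS-convex map $G$ is a set $\mathcal R$ with an $(N,k)$-lift such that
$$\{(x,G(x)):x\in\mathbb R^n\}\subseteq\mathcal R\subseteq\operatorname{epi}G .$$
The *block order* $b(G)$ is the least $k\ge1$ for which such a set exists for some $N$.

Any such set satisfies $\operatorname{epi}G=\mathcal R+(\{0\}\times K)$, so one constraint in $K$ is allowed free of charge. The representation in [1] has this form, with $N=1$ and $k=\binom{n+d/2}{n}$. Its interiority hypothesis can be met by adding a constant to $G$.

The choice $\mathcal R=\operatorname{epi}G$ is also allowed, so our lower bounds apply to every semidefinite lift of the epigraph. Since a translate of $K$ is a section of $\operatorname{epi}G$, we have
$$\operatorname{sxdeg}(\operatorname{epi}G)=\max\{\operatorname{sxdeg}K,\ b(G)\}.$$

For $\lambda\in K^\oplus$ and $z\in\mathbb R^n$, put
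$$\Delta_{\lambda,z}(x)=\langle\lambda,G(x)-G(z)-\nabla G(z)(x-z)\rangle .$$
The next lemma is a form of [13] and [5, Remark 2.12]. We include the proof because we need to count the spaces.

**Lemma 2.1** (Factorization) *Suppose that $G$ has an exact $(N,k)$-relaxation. Then there are linear spaces $U_0,\dots,U_{Nk}$ of semialgebraic functions on $\mathbb R^n$, each of dimension at most $k$, such that every $\Delta_{\lambda,z}$ is a finite sum of squares of members of $\bigcup_iU_i$. The space $U_0$ consists of the constants.*

*Proof* Write $\mathcal R=\pi(P)$, where $P=\{v:M_j(v)\succeq0,\ j=1,\dots,N\}$. Let $v_0$ lie in the relative interior of $P$. The kernel of $M_j(v_0)$ is annihilated by $M_j(v)$ for all $v$ in the affine hull of $P$. After restricting to this hull and removing these kernels, we may assume that every $M_j(v_0)$ is positive definite.

The affine function $a(x,y)=\langle\lambda,y-G(z)-\nabla G(z)(x-z)\rangle$ is nonnegative on $\operatorname{epi}G$. Semidefinite duality gives
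$$a(\pi(v))=c+\sum_j\operatorname{Tr}(Y_jM_j(v)),\qquad c\ge0,\quad Y_j\succeq0 .$$
Choose a semialgebraic map $v(x)\in P$ with $\pi(v(x))=(x,G(x))$. Let $\gamma_{jl}(x)$ be the columns of $M_j(v(x))^{1/2}$. Then $\Delta_{\lambda,z}=c+\sum_{j,l}\gamma_{jl}^TY_j\gamma_{jl}$. For each pair $(j,l)$, take the span of the entries of $\gamma_{jl}$. □

Now let $G$ be quadratic, with homogeneous quadratic part $Q$. Define symmetric matrices $A(\lambda)$ by $x^TA(\lambda)x=\langle\lambda,Q(x)\rangle$. Then $G$ is $K$-SOS-convex exactly when $A(K^\oplus)\subseteq S^n_+$, or equivalently $Q(\mathbb R^n)\subseteq K$. In this case we simply call $G$ *$K$-convex*. Let $\beta(K,n)$ be the largest block order of a $K$-convex quadratic map on $\mathbb R^n$. It is nondecreasing in $n$.

We say that subspaces $W_1,\dots,W_N\subseteq\mathbb R^n$ *cover* $G$ if each $A(\lambda)$, $\lambda\in K^\oplus$, is a sum of matrices $\ell\ell^T$ with $\ell\in\bigcup_jW_j$. For coordinate subspaces, this is the notion underlying factor width [17].

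**Proposition 2.1** (Block order of quadratic maps) *Let $G$ be a $K$-convex quadratic map.*

- (a) *If $G$ has an exact $(N,k)$-relaxation, then it is covered by $Nk$ subspaces of dimension at most $k-1$.*
- (b) *If $G$ is covered by $N$ subspaces of dimension at most $k-1$, then it has an exact $(N,k)$-relaxation.*

*Proof* (a) Take a ball on which all members of the spaces $U_i$ are analytic. Choose $z$ in this ball such that each $U_i$ either vanishes on the ball or has a member that is nonzero at $z$. Then
$$W_i=\{\nabla g(z):g\in U_i,\ g(z)=0\}$$
has dimension at most $k-1$, and $W_0=\{0\}$. In an identity $(x-z)^TA(\lambda)(x-z)=\sum g(x)^2$ from Lemma 2.1, every $g$ vanishes at $z$. Comparing second-order terms gives $A(\lambda)=\sum\nabla g(z)\nabla g(z)^T$.

(b) Let $W_j$ be the row space of a matrix $P_j$ with $k-1$ rows. Write $G(x)=G_0(x)+\mathcal Q(xx^T)$ with $G_0$ affine and $\mathcal Q$ linear. Let $\mathcal R$ consist of the points $(x,G_0(x)+\mathcal Q(X))$, with $X$ symmetric, such that
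$$\begin{pmatrix}1&(P_jx)^T\\ P_jx&P_jXP_j^T\end{pmatrix}\succeq0,\qquad j=1,\dots,N.$$
Taking $X=xx^T$ shows that $\mathcal R$ contains the graph of $G$. Conversely, the LMIs give $\ell^T(X-xx^T)\ell\ge0$ on each $W_j$. Hence $\operatorname{Tr}(A(\lambda)(X-xx^T))\ge0$ for all $\lambda\in K^\oplus$. This means that $\mathcal Q(X)-Q(x)\in K$, so $\mathcal R\subseteq\operatorname{epi}G$. □

The following dimension count will be used three times.

**Lemma 2.2** (Generic curves) *Let $I$ be an interval with nonempty interior and let $\Theta\subseteq\mathbb R^a$ be semialgebraic. For each fixed $t\in I$, let $V(\theta,t)\subseteq\mathbb R^r$, $\theta\in\Theta$, be a semialgebraic family of sets of dimension at most $r-h$. Suppose that $Dh>a$. Then, for almost every polynomial curve $\ell:\mathbb R\to\mathbb R^r$ of degree less than $D$, there is no finite list $\theta_1,\dots,\theta_N$ with*
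$$\ell(t)\in\bigcup_jV(\theta_j,t)\quad\text{for all }t\in I .$$

*Proof* If such a list exists, one parameter $\theta$ serves $D$ distinct rational points $t_1,\dots,t_D$. For fixed points, the map $\ell\mapsto(\ell(t_i))_i$ is a linear isomorphism onto $\mathbb R^{rD}$. The set $\bigcup_\theta\prod_iV(\theta,t_i)$ has dimension at most $a+D(r-h)<rD$, so it is null. There are only countably many choices of the points. □

## 3 Size and Number of Blocks over $p$-Order Cones

In this section we show that the block of order $n+1$ can be reduced by more than a constant factor only at exponential cost. Testing subspaces against a random matrix is an idea of Song and Parrilo [11]. Here the random matrix is drawn from an $n$-dimensional family, and Proposition 2.1 extends the conclusion to arbitrary exact lifts.

We use three standard facts [18]. The unit sphere of $\mathbb R^n$ has an $\epsilon$-net with at most $(1+2/\epsilon)^n$ points. The norm of a symmetric matrix $M$ is at most twice the maximum of $|x^TMx|$ over a $\frac14$-net. If each of $L$ Rademacher sums has variance at most $v$, then the expected maximum of their absolute values is at most $\sqrt{2v\ln(2L)}$.

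**Theorem 3.1** (Large blocks or exponentially many) *There is an absolute constant $c>0$ with the following property. Let $1\le p<\infty$ and $n\ge1$. There is a $\mathrm{POC}^p_m$-convex quadratic map $G$ on $\mathbb R^n$ such that every exact $(N,k)$-relaxation of $G$ satisfies*
$$3k+\ln N\ge cn .$$
*Here $m=n+1$ if $p\le2$, and $m=O_p(n^{p/2})$ if $p>2$. The map $G$ has both an exact $(1,n+1)$-relaxation and an exact $(n5^n,2)$-relaxation.*

*Proof* Let $R_1,\dots,R_n$ be symmetric $n\times n$ matrices with independent random signs on and above the diagonal. For unit vectors $x$ and $\mu$, the Rademacher sum $\sum_i\mu_ix^TR_ix$ has variance at most $2$. By Hoeffding's inequality, its absolute value exceeds $5\sqrt n$ with probability at most $2e^{-25n/4}<45^{-n}$.

Take a union bound over a $\frac14$-net for $x$ and a $\frac12$-net for $\mu$. It gives a choice of the $R_i$ with $\|\sum_i\mu_iR_i\|\le20\sqrt n\,\|\mu\|$ for all $\mu$. Put $A_i=R_i/(40\sqrt n)$ and $q(x)=(x^TA_ix)_i$. Then
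$$\Big\|\sum_i\mu_iA_i\Big\|\le\frac{\|\mu\|}2,\qquad\|q(x)\|\le\frac{\|x\|^2}2,\qquad\sum_i\operatorname{Tr}A_i^2=\frac{n^2}{1600}.\tag{1}$$

Choose a linear map $J:\mathbb R^n\to\mathbb R^{m-1}$ with
$$\frac{\|y\|_1}{2\sqrt n}\le\|Jy\|_p\le\|y\|.\tag{2}$$
For $p\le2$, take $J=n^{1/2-1/p}I$. For $p>2$, use the fact that $\ell_2^n$ embeds with distortion $2$ in an $\ell_p$-space of dimension $O_p(n^{p/2})$ [19]. Define
$$G(x)=(\|x\|^2,\ Jq(x)).$$
By (1) and (2), $G$ takes values in $K=\mathrm{POC}^p_m$, so it is $K$-convex.

For $\sigma\in\{-1,1\}^n$, put $\Lambda_\sigma=\frac1{2\sqrt n}\sum_i\sigma_iA_i$. By (2) and the Hahn–Banach theorem, there is $(1,\mu)\in K^\oplus$ with $J^T\mu=\sigma/(2\sqrt n)$. Thus $I+\Lambda_\sigma\in A(K^\oplus)$.

Given an exact $(N,k)$-relaxation, take the cover $(W_j)$ from Proposition 2.1(a). Let $\gamma_\sigma$ be the maximum of $|\ell^T\Lambda_\sigma\ell|$ over the unit vectors of $\bigcup_jW_j$. Decomposing $I+\Lambda_\sigma$ along the cover and using $\|\Lambda_\sigma\|\le\frac14$, we obtain
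$$\operatorname{Tr}\big(\Lambda_\sigma(I+\Lambda_\sigma)\big)\le\gamma_\sigma\operatorname{Tr}(I+\Lambda_\sigma)\le\tfrac54n\gamma_\sigma .$$
For uniformly random $\sigma$, the left side has mean $n/6400$. Hence $\mathbb E\gamma_\sigma\ge1/8000$.

For a unit vector $\ell$, the sum $\ell^T\Lambda_\sigma\ell$ has variance at most $1/(16n)$. Taking a $\frac14$-net in each $W_j$ gives
$$\mathbb E\gamma_\sigma\le\sqrt{\frac{\ln(2Nk\,9^{k-1})}{2n}}\le\sqrt{\frac{3k+\ln N}{2n}} .$$
This proves the lower bound.

Finally, if $(1,\mu)\in K^\oplus$, then $\|J^T\mu\|\le1$. The unit ball lies in the convex hull of the points $2\nu$, where $\nu$ runs over a $\frac12$-net of the sphere of size at most $5^n$. Each matrix $I+2\sum_i\nu_iA_i$ is positive semidefinite by (1). So $n5^n$ lines, spanned by eigenvectors of these matrices, cover $G$. The single subspace $\mathbb R^n$ also covers $G$. Apply Proposition 2.1(b). □

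When the number of blocks is unrestricted, a factor of two can always be saved.

**Proposition 3.1** (Half the order suffices) *If $1<p<\infty$, then $\beta(\mathrm{POC}^p_m,n)\le\lfloor n/2\rfloor+2$.*

*Proof* Let $h=\lceil n/2\rceil$. Suppose that, in some basis, the leading $h\times h$ block $A_{11}$ of $A\succeq0$ is a nonnegative combination of given matrices $f_jf_j^T$. Write $A_{21}=RA_{11}$. Then $A$ is the sum of $\binom IR A_{11}\binom IR^T$ and a positive semidefinite matrix supported on the trailing block. Hence $A$ decomposes along the subspaces $\mathbb Rf_j\times\mathbb R^{n-h}$, which have dimension at most $\lfloor n/2\rfloor+1$.

First suppose that $\dim\ker A(\lambda_0)\ge h$ for some nonzero $\lambda_0\in K^\oplus$. Choose the first $h$ basis vectors in this kernel. The map $Q$ sends their span into $K\cap\lambda_0^\perp$, which lies in a ray. So the leading block of every $A(\lambda)$, $\lambda\in K^\oplus$, is a nonnegative multiple of one positive semidefinite matrix, and the preceding observation applies.

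Otherwise, $\operatorname{rank}A(\lambda_0)\ge h$ for every unit $\lambda_0\in K^\oplus$. Choose a basis in which the leading block of $A(\lambda_0)$ is the identity. Near $\lambda_0$ this block is diagonally dominant, so the observation applies with the vectors $e_i$ and $e_i\pm e_j$. Compactness gives a finite cover. In both cases, Proposition 2.1(b) completes the proof. □

## 4 Second-Order Cones of Fixed Dimension

We now fix the cone and allow arbitrarily many blocks. The construction uses chains of squared differences to simulate polynomials of high degree in the multiplier. Such chains are familiar from Kitaev's history-state construction [20].

Let $m\in\{4,5\}$, let $r\ge3$ be odd, and put
$$M=\begin{cases}r,&m=4,\\1,&m=5,\end{cases}\qquad L=rM .$$
Let $\mathbb S$ be the unit sphere of $\mathbb R^{m-1}$ and let $T_j$ be the Chebyshev polynomials, so that $T_i\circ T_j=T_{ij}$. For $\omega\in\mathbb S$, define
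$$F(\omega)=\omega_{m-2}-T_M(\omega_1).$$
Note that $|F|\le2$. Implied constants in this section are absolute.

Let $q_1=\omega_1+\omega_2\mathbf i+\omega_3\mathbf j+\omega_4\mathbf k$ be a quaternion, with $\omega_4=0$ if $m=4$. Obtain $q_a$ from $q_1$ by exchanging $\omega_1$ and $\omega_a$. These quaternions have norm one, and
$$q_a^j=T_j(\omega_a)+\tfrac1jT_j'(\omega_a)(q_a-\omega_a),\qquad j\ge1.\tag{3}$$

A *pencil* is a family of real quadratic forms that agrees on $\mathbb S$ with an affine function of $\omega$. For example,
$$|v-q_av'|^2=|v|^2+|v'|^2-2\operatorname{Re}(\bar vq_av')$$
is a pencil in the quaternions $v,v'$. The vectors $(1,\omega)$ generate the self-dual cone $\mathrm{SOC}_m$. So a pencil that is positive semidefinite on $\mathbb S$ equals $A(1,\omega)$ for some $\mathrm{SOC}_m$-convex quadratic map.

Let $\mathcal G$ be the space of polynomials of degree at most $4M$ in $\omega_1$ and of total degree at most $5$ in the other coordinates. Its dimension is $O(M)$.

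**Lemma 4.1** (Realization of scalar coefficients) *For each $\phi\in\{F^2,-F^2,F^4\}$ there is a pencil $E_\phi[y,v]$, in a real variable $y$ and $O(M)$ further real variables $v$, such that*
$$\min_vE_\phi[y,v]=\phi(\omega)y^2\qquad(\omega\in\mathbb S).$$
*The minimum is attained at $v=\psi(\omega)y$, where the entries of $\psi$ belong to $\mathcal G$.*

*Proof* The function $\phi$ is a linear combination of the products
$$T_{aM}(\omega_1)T_b(\omega_{m-2})=\tfrac12\operatorname{Re}\big(q_1^{aM}q_{m-2}^b+q_1^{aM}\bar q_{m-2}^{\,b}\big),\qquad a+b\le4 .$$
It is therefore a nonnegative combination of at most $30$ functions $-\operatorname{Re}g$, where $g$ is one of the displayed quaternion products with a sign. It suffices to treat one such function and add the resulting pencils, using separate variables.

Write $g=g_h\cdots g_1$, where $g_h=\pm1$, the other factors are among $q_1,q_{m-2},\bar q_{m-2}$, and $h\le4M+1$. Take quaternion variables $v_1,\dots,v_{h-1}$, set $v_0=v_h=y$, and consider the pencil
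$$\frac h2\sum_{j=1}^h|v_j-g_jv_{j-1}|^2-y^2 .$$
The substitution $v_j=g_j\cdots g_1w_j$ turns the sum into $\sum_j|w_j-w_{j-1}|^2$, with $w_0=y$ and $w_h=\bar gy$. This is least when the $w_j$ are equally spaced. The minimum of the pencil is thus $\frac12|1-\bar g|^2y^2-y^2=-(\operatorname{Re}g)y^2$, attained at
$$v_j=\Big(\big(1-\tfrac jh\big)\,g_j\cdots g_1+\tfrac jh\,\overline{g_h\cdots g_{j+1}}\Big)y .$$
By (3), the components of these coefficients lie in $\mathcal G$. □

**Theorem 4.1** (Unbounded block order over a fixed cone) *There is an absolute constant $c>0$ such that, for all $n\ge1$,*
$$\beta(\mathrm{SOC}_4,n)\ge c\,n^{1/3}\qquad\text{and}\qquad\beta(\mathrm{SOC}_5,n)\ge c\,n^{1/2}.$$

*Proof* We associate a map in $O(r^2M)$ variables with every polynomial curve $\ell:\mathbb R\to\mathbb R^r$ of degree less than $D=rL$. We then show that its block order is $\Omega(r)$ for almost every $\ell$. Since $\beta$ is nondecreasing in $n$, this proves both bounds.

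*Step 1: The pencil.* The polynomials $T_L(t)^it^j$, with $0\le i<r$ and $0\le j<L$, have the distinct degrees $0,\dots,D-1$. Write $\ell(t)=\sum\ell_{ij}T_L(t)^it^j$ and put
$$\tilde\ell(\omega)=\sum\ell_{ij}T_M(\omega_2)^i\omega_1^j .$$
Then $\tilde\ell(\omega)=\ell(t)$ whenever $\omega_1=t$ and $\omega_2=T_r(t)$. There are real $r\times r$ matrices $\Gamma_{ij}$ with
$$\tilde\ell\tilde\ell^T=\sum_{0\le i<2r}\ \sum_{0\le j<2L}\Gamma_{ij}T_{iM}(\omega_2)T_j(\omega_1).$$

Let $\xi$ consist of $u\in\mathbb R^r$ and of vectors $\xi_{a,j}$ of $r$ quaternions, for $a=1,2$ and $1\le j\le2L$. Set $\xi_{a,0}=u$ and define
$$E[\xi]=\sum_{a,j}\|\xi_{a,j}-q_a\xi_{a,j-1}\|^2,\qquad B[\xi]=\sum_{i<2r}\Big\langle\operatorname{Re}\xi_{2,iM},\ \sum_{j<2L}\Gamma_{ij}\operatorname{Re}\xi_{1,j}\Big\rangle .$$
For given $u$, the pencil $E$ vanishes at the point $\hat\xi$ with $\hat\xi_{a,j}=q_a^ju$. By (3), $B[\hat\xi]=(\tilde\ell^Tu)^2$.

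The form $B$ does not depend on $\omega$ and is a sum of $2r^2$ products of linear forms. Hence $B=\sum_{\nu=1}^{4r^2}\epsilon_\nu y_\nu(\xi)^2$, where $\epsilon_\nu=\pm1$ and each $y_\nu$ is a linear form in the $\operatorname{Re}\xi_{1,j}$ and $\operatorname{Re}\xi_{2,iM}$ that occur above. For $\delta>0$, define the pencil
$$\mathcal A(\omega)=E[\xi]+\delta\sum_\nu E_{\epsilon_\nu F^2}[y_\nu(\xi),v_\nu]+\sum_{i=1}^rE_{F^4}[u_i,v_i'],$$
with separate variables $v_\nu$ and $v_i'$. It has $O(r^2M)$ real variables.

*Step 2: Positivity.* Minimizing over all $v_\nu$ and $v'_i$ leaves
$$E[\xi]+\delta F^2B[\xi]+F^4\|u\|^2.\tag{4}$$
Each $\|\xi_{a,j}-\hat\xi_{a,j}\|$ is at most $\sqrt{2LE}$, and $\|\hat\xi_{a,j}\|=\|u\|$. Since $B[\hat\xi]\ge0$, there is $\gamma>0$, independent of $\omega$ and $\xi$, such that $B[\xi]\ge-\gamma(\|u\|\sqrt E+E)$. With $\delta=1/(8\gamma)$, the expression (4) is at least
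$$\tfrac12E-\tfrac18\sqrt E\,F^2\|u\|+F^4\|u\|^2\ge0 .$$
Thus $\mathcal A$ defines an $\mathrm{SOC}_m$-convex quadratic map $G_\ell$.

*Step 3: A substitution with few coefficient functions.* Let $X(\omega)$ be the matrix that sends $u$ to $\hat\xi$ together with the minimizers from Lemma 4.1. Then
$$X^T\mathcal AX=\delta F^2\,\tilde\ell\tilde\ell^T+F^4I .\tag{5}$$
The entries of $X$ lie in the space $\mathcal F$ spanned by three families:

- the components of $q_a^j$, for $a=1,2$ and $0\le j\le2L$;
- the spaces $T_j(\omega_1)\,\mathcal G$, for $j<2L$;
- the spaces $T_{iM}(\omega_2)\,\mathcal G$, for $i<2r$.

The first family has $O(L)$ members. The second consists of polynomials of degree $O(L)$ in $\omega_1$ and of bounded degree in the other coordinates. The third spans a space of dimension $O(rM)=O(L)$. Hence $\dim\mathcal F\le CL$ for an absolute constant $C$. Moreover, $\mathcal F$ does not depend on $\ell$.

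*Step 4: Excluding small covers.* Put
$$\omega(t,\eta)=\begin{cases}(t,\ T_r(t)+\eta,\ *),&m=4,\\ (t,\ T_r(t),\ t+\eta,\ *),&m=5,\end{cases}$$
where the last coordinate is positive and makes the norm one. As $T_r(0)=0$, this is defined for $t$ in an interval $I_0$ around $0$ and for small $\eta\ge0$. We have $F(\omega(t,\eta))=\eta$ and $\tilde\ell(\omega(t,0))=\ell(t)$.

Let $w$ be the largest integer less than $r/(C+1)$. For $\Pi\in\mathcal F^{r\times w}$ and $t\in I_0$, consider the orthogonal projector onto the range of $\Pi(\omega(t,\eta))$. It is a bounded semialgebraic function of $\eta$, so it has a limit as $\eta\downarrow0$. Let $V(\Pi,t)$ be the range of this limit. For fixed $t$, these subspaces form a semialgebraic family and have dimension at most $w$. The number of parameters is
$$rw\dim\mathcal F\le CwD<(r-w)D .$$
So Lemma 2.2 applies, and we choose $\ell$ as in its conclusion.

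Suppose that $G_\ell$ is covered by the ranges of finitely many matrices $Z_j$ with $w$ columns. Put $\Pi_j=X^TZ_j\in\mathcal F^{r\times w}$ and fix $t\in I_0$. Dividing (5) by $\eta^2$ gives, at $\omega(t,\eta)$,
$$\delta\,\tilde\ell\tilde\ell^T+\eta^2I=\sum_jY_j(\eta),$$
where $Y_j(\eta)\succeq0$ has its range in that of $\Pi_j(\omega(t,\eta))$. The matrices $Y_j(\eta)$ are bounded. Passing to a subsequence as $\eta\downarrow0$, we obtain $\delta\,\ell(t)\ell(t)^T=\sum_jY_j$, where $Y_j\succeq0$ has its range in $V(\Pi_j,t)$.

Each $Y_j$ must be a multiple of $\ell(t)\ell(t)^T$. Hence $\ell(t)\in\bigcup_jV(\Pi_j,t)$ for all $t\in I_0$, contrary to the choice of $\ell$. By Proposition 2.1(a), $b(G_\ell)\ge w+2>r/(C+1)$. □

We can now determine the symmetric cones for which small blocks always suffice.

**Theorem 4.2** (Classification of symmetric cones) *Let $K$ be a nonzero symmetric cone and let $n\ge2$.*

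- (a) *If $K$ is a product of half-lines, then $\beta(K,n)=2$.*
- (b) *If $K$ is a product of at least one copy of $\mathrm{SOC}_3$ and any number of half-lines, then $\beta(K,n)=3$.*
- (c) *In all other cases, $\beta(K,n)\ge cn^{1/3}$, with $c$ as in Theorem 4.1.*

*Proof* Suppose that a linear section $K'=K\cap H$ is a proper cone in $H$. A $K'$-convex map is also $K$-convex, and intersecting an exact relaxation over $K$ with $\mathbb R^n\times H$ gives one over $K'$. So $\beta(K,n)\ge\beta(K',n)$. For a product of cones, the union of covers of the component maps is a cover. It therefore suffices to consider irreducible cones.

For a half-line, a single positive semidefinite matrix has to be decomposed. Lines suffice, and are needed when the matrix is nonzero.

For $\mathrm{SOC}_3$, the matrix $A(1+t^2,1-t^2,2t)$ is positive semidefinite for all real $t$. A positive semidefinite matrix polynomial in one variable is a sum of squares [21, Theorem 7.1]. So this matrix equals $\sum_j(a_j+tb_j)(a_j+tb_j)^T$. The subspaces spanned by $a_j$ and $b_j$ form a cover, which also handles the remaining extreme ray $(1,-1,0)$. On the other hand, $\mathrm{SOC}_3\cong S^2_+$, and the map $x\mapsto xx^T$ on $\mathbb R^2$ is not covered by finitely many lines. Proposition 2.1 now gives (a) and (b).

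By the classification of Euclidean Jordan algebras [22], every other irreducible symmetric cone is either $\mathrm{SOC}_m$ with $m\ge4$ or has $S^3_+$ as a section. In both cases it has $\mathrm{SOC}_4$ as a section, because $y\in\mathrm{SOC}_4$ exactly when
$$\begin{pmatrix}y_1+y_2&y_3&y_4\\y_3&y_1-y_2&0\\y_4&0&y_1-y_2\end{pmatrix}\succeq0 .$$
Theorem 4.1 gives (c). □

*Remark 4.1* (Uniform conic SOS-convexity) Let $K=\{a\circ a:a\in\mathbb R^m\}$ be self-dual, and let a quadratic map $G$ be uniformly $K$-SOS-convex in the sense of [1, Definition 2.2]. Then $x^TA(a\circ a)x=\sum_j(x^TB_ja)^2$ for some $n\times m$ matrices $B_j$. Their ranges cover $G$, so $b(G)\le m+1$. Thus, for quadratic maps over $\mathrm{SOC}_4$, the block order is at most $5$ under the uniform notion of [1] and unbounded under the general one.

## 5 Asymptotic Optimality of the Moment Matrix

In this section the cone may depend on $n$, but its own block size is kept bounded. Our cones consist of polynomials in auxiliary variables.

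For a finite-dimensional space $U$ of polynomials, let $\Sigma(U)$ be the cone of sums of squares of members of $U$. It is closed, and $\operatorname{sxdeg}\Sigma(U)\le\dim U$. We also use the fact that a finite sum of closed convex cones is closed and pointed if all of them lie in one closed pointed cone.

**Theorem 5.1** (Quadratic maps) *For all $n\ge1$ and $s\ge2$, there are a proper cone $K$ with $\operatorname{sxdeg}K\le s$ and a $K$-convex quadratic map $G$ on $\mathbb R^n$ such that*
$$b(G)\ge n-\lceil n/s\rceil+2 .$$
*For $s=2$, the cone is second-order cone representable and $b(G)\ge\lfloor n/2\rfloor+2$.*

*Proof* Put $r=\lceil n/s\rceil$ and $D=nr+s$. Let
$$K=\sum_{j=0}^{2D}t^j\,\Sigma(\mathbb R[t]_{<s})\subseteq\mathbb R[t]_{\le2D+2s-2}.$$
Its members are nonnegative on $[0,\infty)$, and it contains all monomials of the ambient space. Hence $K$ is proper, and $\operatorname{sxdeg}K\le s$.

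Since $n\le rs$, there is an $r\times n$ polynomial matrix $B_0(t)$ of degree less than $s$ with $B_0(t)x\not\equiv0$ for all $x\ne0$. Let $B(t)$ have degree less than $D$ and be close to $(1+t)^{D-s}B_0(t)$. Define
$$G(x)=x^TB(t)^TB(t)x\in\mathbb R[t].$$

Being nonzero and having at least $2(D-s)$ zeros in the open left half-plane is an open condition on polynomials of degree at most $2D-2$. By compactness of the unit sphere, it holds for all $G(x)$, $x\ne0$, once $B$ is close enough. Factor $G(x)=h\sigma$, where $h$ is monic and collects all zeros in that half-plane. Then $h$ has nonnegative coefficients and $\deg\sigma\le2s-2$. The real zeros of $G(x)$ have even multiplicity, so $h$ and $\sigma$ are nonnegative on $\mathbb R$. Thus $\sigma\in\Sigma(\mathbb R[t]_{<s})$ and $G(x)\in K$. This shows that $G$ is $K$-convex for a nonempty open set of curves $B$.

Evaluation at $t>0$ belongs to $K^\oplus$ and gives the matrix $B(t)^TB(t)$. Suppose that $G$ is covered by subspaces of dimension at most $n-r$. After enlarging them, write them as $\ker Z_j^T$, where $Z_j$ is an $n\times r$ matrix of rank $r$. For each $t>0$, either $B(t)=0$ or one of these subspaces contains a nonzero vector of the row space of $B(t)$. In both cases $\det(B(t)Z_j)=0$ for some $j$.

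Apply Lemma 2.2 to the sets $V(Z,t)=\{B\in\mathbb R^{r\times n}:\det(BZ)=0\}$, which have codimension one. As $D>nr$, almost every curve $B$ admits no such cover. Proposition 2.1(a) completes the proof. □

**Theorem 5.2** (Every even degree) *Let $d=2e\ge2$, let $a>e$ be an integer, and suppose that $r:=e\lceil n/a\rceil<n$. There are a proper cone $K$ and a $K$-SOS-convex map $G$ of degree $d$ on $\mathbb R^n$ such that*
$$\operatorname{sxdeg}K\le e(e+2)\binom ae\qquad\text{and}\qquad b(G)\ge\binom{n-r+e-1}{e}.$$

*Proof* *Step 1: The map.* Split the variables into $a$ groups of size at most $\lceil n/a\rceil$. Number the sets of $e$ groups by $\nu=1,\dots,\binom ae$. By interpolation, choose an $r\times n$ polynomial matrix $B(t)$ of degree less than $\binom ae$ such that $B(\nu)x$ lists the variables of the $\nu$th set, padded with zeros.

Choose finitely many $\zeta\in\mathbb R^r$ such that, for each $j\le e$, the powers $(\zeta^Ty)^j$ span the forms of degree $j$ in $y$. List the polynomials $(\zeta^TB(t)x)^j$, $1\le j\le e$, as $p_i$, with exponents $j(i)$. Their degree in $t$ is less than $H:=e\binom ae$. A monomial of degree at most $e$ involves at most $e$ groups. So the polynomials $p_i|_{t=\nu}$, together with $1$, span the space $\mathcal P=\mathbb R[x]_{\le e}$.

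Let $\ell:\mathbb R\to\mathbb R^n$ be a polynomial curve, to be chosen in Step 3. Put $g=(\ell(t)^Tx-\tau)^e$ and $\kappa_j=j/(4j-2)$. For $\delta>0$, define
$$G(x)=\sum_i\kappa_{j(i)}p_i^2+\delta\kappa_eg^2\in\mathbb R[t,\tau].$$

Let $\mathcal X$ be the space of linear functionals on $\mathcal P$ that vanish on constants. For $\chi\in\mathcal X$, acting on the variable $x$, put
$$\Phi(\chi)=\sum_i(\chi p_i)^2+\delta(\chi g)^2\in\mathbb R[t,\tau].$$
If $f$ is affine in $x$, the second derivative of $\kappa_jf^{2j}$ in a direction $y$ is the square of the first derivative of $f^j$. Hence the second derivative of $G$ at $x$ in the direction $y$ is $\Phi(\chi_{x,y})$, where $\chi_{x,y}(p)=\nabla p(x)^Ty$.

It now suffices to find $K$ with $\Phi(\mathcal X)\subseteq K$. Indeed, for $\lambda\in K^\oplus$ the quadratic form $\langle\lambda,\Phi(\chi)\rangle$ is then a sum of squares of linear forms in $\chi$. Since $\chi_{x,y}$ is polynomial in $(x,y)$, the map $G$ is $K$-SOS-convex.

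*Step 2: The cone.* By the spanning property, $\max_{i,\nu}|(\chi p_i)(\nu)|$ is a norm on $\mathcal X$. Let $\chi$ have norm one, and choose $\pi=\chi p_i$ and $\nu$ with $|\pi(\nu)|=1$. Fix an integer $E>\deg_tg$. Let $h$ be the Taylor polynomial in $t$, of degree less than $E$, of $(\chi g)/\pi$ at $t=\nu$. Then
$$\chi g=h\pi+\rho,\qquad\rho\in\mathcal T_\nu:=(t-\nu)^E\operatorname{span}\{t^j\tau^l:j<H,\ l\le e\}.$$

The coefficients of $h$ are bounded uniformly in $\chi$. So all these $h$ lie in the convex hull of one finite set of polynomials $h_\mu$. Write $h=\sum_\mu\theta_\mu h_\mu$ as a convex combination, and put $\vartheta=\sum_\mu\theta_\mu h_\mu^2-h^2$. Then
$$\pi^2+\delta(\chi g)^2=(1-\delta\vartheta)\pi^2+\delta\sum_\mu\theta_\mu(h_\mu\pi+\rho)^2.\tag{6}$$

The polynomials $\vartheta$ range over a bounded subset of a finite-dimensional space. Let $(b_\alpha)$ be a tensor Bernstein basis on $[-1,1]^2$ whose span contains them. The $b_\alpha$ are nonnegative on the square and sum to one. Therefore we can fix $\delta>0$ so small that every $1-\delta\vartheta$ is a nonnegative combination of the $b_\alpha$. By (6) and homogeneity,
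$$\Phi(\mathcal X)\subseteq K_0:=\sum_\alpha b_\alpha\,\Sigma(\mathbb R[t]_{<H})+\sum_{\mu,\nu}\Sigma\big(h_\mu\mathbb R[t]_{<H}+\mathcal T_\nu\big).$$

Each space that is squared here has dimension at most $(e+2)H$. Take a tensor Bernstein basis whose span contains $K_0$ and the values of $G$, and add the rays generated by its members to $K_0$. The resulting cone $K$ consists of polynomials that are nonnegative on $[-1,1]^2$. It is proper in that span, and $\operatorname{sxdeg}K\le(e+2)H$.

*Step 3: The lower bound.* Put $k=\binom{n-r+e-1}{e}-1$; we may assume $k\ge1$. For each $t\in[-1,1]$, fix an $n\times(n-r)$ matrix $Z(t)$ of full column rank with $B(t)Z(t)=0$. For $J=(J_1,\dots,J_k)\in\mathcal P^k$, let $V(J,t)$ be the set of $l\in\mathbb R^n$ such that, as polynomials in $v\in\mathbb R^{n-r}$,
$$(l^TZ(t)v)^e\in\operatorname{span}\{J_1(Z(t)v),\dots,J_k(Z(t)v)\}.$$
The $e$th powers of linear forms in $v$ span a space of dimension $k+1$. So $V(J,t)$ is a proper algebraic subset of $\mathbb R^n$. Choose $\ell$ by Lemma 2.2, with $D>k\dim\mathcal P$. Then choose $\delta$ and $K$ as in Step 2.

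Suppose that $b(G)\le k$, and take the spaces $U_i$ from Lemma 2.1. Choose a point $z$ near which all their members are analytic, so close to $0$ that $|\ell(t)^Tz|\le1$ on $[-1,1]$. Let $J^{(i)}\in\mathcal P^k$ span the Taylor polynomials of degree $e$ of the functions $x\mapsto\gamma(z+x)$, $\gamma\in U_i$.

Fix $t\in[-1,1]$ and let $\lambda\in K^\oplus$ be evaluation at $(t,\ell(t)^Tz)$. Write $\varphi(v)=\ell(t)^TZ(t)v$. All the $p_i$ are constant along $z+Z(t)v$. So Lemma 2.1 gives
$$\delta\kappa_e\,\varphi(v)^{2e}=\Delta_{\lambda,z}(z+Z(t)v)=\sum_\gamma\gamma(z+Z(t)v)^2,$$
with each $\gamma$ in some $U_i$. Every function on the right vanishes to order at least $e$ at $v=0$. Its Taylor polynomial $\gamma_e$ of degree $e$ is therefore homogeneous, and $\sum_\gamma\gamma_e^2=\delta\kappa_e\varphi^{2e}$.

Suppose that $\varphi\ne0$. Each $\gamma_e$ is bounded, hence constant, on the hyperplane $\varphi=1$. So it is a multiple of $\varphi^e$, and at least one of these multiples is nonzero. Thus $\ell(t)\in V(J^{(i)},t)$ for some $i$. The same holds trivially if $\varphi=0$. As $t$ was arbitrary, this contradicts the choice of $\ell$. □

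**Corollary 5.1** (Asymptotic optimality) *For every even $d\ge2$ and every $\varepsilon>0$, there is an integer $s$ with the following property. For all sufficiently large $n$, there are a proper cone $K$ with $\operatorname{sxdeg}K\le s$ and a $K$-SOS-convex map $G$ of degree $d$ on $\mathbb R^n$ such that*
$$(1-\varepsilon)\binom{n+d/2}{n}\le\operatorname{sxdeg}(\operatorname{epi}G)\le\binom{n+d/2}{n}.$$

*Proof* As $n\to\infty$, the ratio of the lower bound in Theorem 5.2 to $\binom{n+e}{e}$ tends to $(1-e/a)^e$. Choose $a$ so that this exceeds $1-\varepsilon$, and put $s=e(e+2)\binom ae$. The upper bound follows from [1, Theorem 4.1] once $\binom{n+e}e\ge s$. □

## 6 Conclusions

The large semidefinite block in the exact relaxation of a conic SOS-convex program can be forced by the polynomial map, even when the cone needs only small blocks. Over $p$-order cones, its order for quadratic maps is optimal up to a constant factor unless exponentially many blocks are used. Over a fixed symmetric cone, blocks of bounded order suffice for all quadratic maps only when every irreducible factor has dimension at most three. Over suitable cones of bounded semidefinite extension degree, the order in [1] can be approached within any factor $1-\varepsilon$, in every even degree.

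We have not determined the growth of $\beta(\mathrm{SOC}_m,n)$ for fixed $m\ge4$. Our lower bounds are $\Omega(n^{1/3})$ for $m=4$ and $\Omega(n^{1/2})$ for $m\ge5$, while our upper bound is $\lfloor n/2\rfloor+2$. Our lower bounds also concern exact relaxations only, and it would be useful to know how much of Theorem 3.1 survives for approximate ones.

## References

1. Jeyakumar, V., Li, G.: Exact conic programming relaxations for a class of convex polynomial cone programs. J. Optim. Theory Appl. **172**, 156–178 (2017)
2. Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)
3. Nie, J.: Polynomial matrix inequality and semidefinite representation. Math. Oper. Res. **36**, 398–415 (2011)
4. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
5. Scheiderer, C.: Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. **5**, 114–139 (2021). Numbering as in arXiv:2004.04196
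6. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
7. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
8. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
9. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)
10. Fawzi, H., Parrilo, P.A.: Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571 (2013)
11. Song, D., Parrilo, P.A.: On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080 (2021)
12. Netzer, T.: Non-subhomogeneity of minimal operator systems over positive semidefinite and Lorentz cones. arXiv:2608.24648 (2026)
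13. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
14. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
15. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. **386**, 1319–1335 (2021)
16. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
17. Boman, E.G., Chen, D., Parekh, O., Toledo, S.: On factor width and symmetric H-matrices. Linear Algebra Appl. **405**, 239–248 (2005)
18. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
19. Figiel, T., Lindenstrauss, J., Milman, V.D.: The dimension of almost spherical sections of convex bodies. Acta Math. **139**, 53–94 (1977)
20. Kitaev, A.Yu., Shen, A.H., Vyalyi, M.N.: Classical and Quantum Computation. American Mathematical Society, Providence (2002)
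21. Choi, M.-D., Lam, T.-Y., Reznick, B.: Real zeros of positive semidefinite forms. I. Math. Z. **171**, 1–26 (1980)
22. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford (1994)
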